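# Link-Free Latent Ornstein–Uhlenbeck Dynamics: Identification from Two Irregularly Timed Visits and Three Categorical Items per Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time latent process models use irregularly timed categorical ratings to estimate how disease domains progress and influence one another. Existing identifiability results fix the link function in advance, leaving open whether the estimated dynamics come from the data or from the link. Nonparametric item response theory offers little help, because it identifies response curves only as the number of items tends to infinity. We prove that irregular timing can replace a long test. Suppose there are three binary items per domain and two visits per subject, at a gap taking infinitely many values. Then the drift, stationary covariance, progression slopes, and loadings of a latent Ornstein–Uhlenbeck model are identified together with every item response curve. The curves are arbitrary strictly increasing functions, and repeated answers to an item may have arbitrary serial dependence. The result covers every drift when all items have a trend, and almost every drift otherwise. With a fourth item per domain and generic item locations, the latent mean and covariance functions can also be nonparametric. Conversely, when visit times and covariates take finitely many values, identification fails even locally, however many items and visits are used. We also give a consistent estimator that needs no smoothing parameter.

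**Keywords:** Identifiability; Irregular sampling; Latent Gaussian process; Longitudinal data analysis; Nonparametric item response theory; Ornstein–Uhlenbeck process.

## 1 Introduction

Clinical cohorts often follow patients with short rating scales administered at uneven intervals. The scientific questions concern the unobserved domains behind the ratings: how quickly they worsen, and whether a deviation in one predicts a later deviation in another. Joint models address these questions by combining item response theory (IRT) with a continuous-time latent process. Tran et al. (2021) used a multivariate Ornstein–Uhlenbeck (OU) process for this purpose. The CLOUD framework of Wu, Wang and Huang (2026) adds a covariate-dependent moving mean and a parameterization of all admissible drift matrices.

Wu et al. point out that latent temporal dependence may be confounded with the measurement model. Their Theorem E.1 excludes this under a known logit or probit link, Gaussian item intercepts, and a linear mean. For the logit link, it also requires a continuous predictor for each item. These assumptions matter because the covariance of two responses is a nonlinear function of the latent correlation, and that function depends on the response curves. A change in the curves can therefore imitate a change in the drift. Flexible curves are already fitted to clinical scales (Murphy et al., 2026) and to dynamic traits (Chen, Montgomery and Garnett, 2025). To our knowledge, no theorem shows that curves and dynamics can be recovered together.

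Three related lines of work stop short of this question. First, a fixed test supplies finitely many probabilities, so nonparametric IRT curves are identified only as its length grows (Douglas, 2001; He, 2024). Cui and Xu (2026) prove a corresponding failure of exact identification for unknown latent distributions. Second, recent results for latent stochastic differential equations assume linear Gaussian measurements (Li, Kenney and Gu, 2026) or an invertible observation map (Wang et al., 2026). Neither describes categorical responses. Third, work on recovering a Gaussian covariance through a nonlinearity treats that nonlinearity as known (Grünbaum, 1972; Masry and Cambanis, 1980; Hall, Müller and Yao, 2008). A continuous regressor can trace out an unknown link (Lewbel, 2000), but a stable trait or a trend of unknown shape supplies no such regressor directly.

We make three contributions. First, we identify the latent OU model with unknown response curves from two visits and three items per domain. No trend or covariate is needed. Second, we show that the linear mean and the OU covariance can also be dropped, so that every component of the latent Gaussian model is nonparametric. Third, we prove that finite designs cannot deliver these conclusions, and that variable gaps permit consistent estimation.

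Section 2 states the model and results, Section 3 relates them to the CLOUD studies, and Section 4 discusses limitations. The appendices contain all proofs.

## 2 Methods

### 2.1 Model specification

We suppress the subject index. Given baseline covariates $x\in\mathbb R^q$, the latent process $\xi(t)\in\mathbb R^R$ is Gaussian with

$$E\,\xi(t)=\mu(t,x),\qquad \operatorname{Cov}\{\xi(t+\tau),\xi(t)\}=C(\tau).$$

The matrix $\Omega=C(0)$ has unit diagonal. In the *general model*, $\mu$ is continuous with $\mu(0,x)=0$. The function $C$ is continuous on $[0,\infty)$, real analytic on $(0,\infty)$, and tends to zero at infinity. This includes Matérn and squared-exponential covariances. The *OU model* is the special case used in CLOUD:

$$\mu(t,x)=t\,v(x),\qquad v(x)=\alpha+\Phi x,\qquad C(\tau)=e^{-\Gamma\tau}\Omega,$$

with $\Omega\succ0$ and $\Gamma\Omega+\Omega\Gamma^\top\succ0$.

Item $k=1,\ldots,K$ takes values in $\{0,\ldots,c_k-1\}$. Conditional on the covariates and visit times,

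$$\Pr\{Y_k(t)>m\mid \xi(\cdot)\}=f_{km}\{\Lambda_k^\top\xi(t)\},\qquad \Lambda_k^\top\Omega\Lambda_k=1. \tag{1}$$

The *curves* $f_{km}:\mathbb R\to[0,1]$, $m=0,\ldots,c_k-2$, are unknown and nondecreasing. We identify curves that agree almost everywhere.

Given the latent path, the response sequences of different items are independent. Dependence among repeated responses to one item is unrestricted. Thus (1) includes CLOUD after its item intercepts are integrated out, and it also allows non-Gaussian intercepts and serially correlated item errors. Visit-level measurement covariates, if present, are held at a common value at both visits.

**Assumption 1 (Anchors).** Each domain $r$ has at least three known anchor items, for which $\Lambda_k$ is the coordinate vector $e_r$. The other loading vectors are unrestricted apart from their normalization.

**Assumption 2 (Irregular follow-up).** Subjects are observed at times $0$ and $\tau$, with $\tau$ independent of $\xi$ given $x$. The support of $(\tau,x)$ is $J\times\mathcal X$. The set $J\subset(0,\infty)$ is compact and infinite, and $\mathcal X$ is compact with affine span $\mathbb R^q$. The case $q=0$ is allowed.

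**Assumption 3 (Informative items).** The true curves are strictly increasing. Competing curves need only be nondecreasing.

We use only *three-item moments*. These are the probabilities

$$\Pr\{Y_{k_i}(t_i)>m_i\text{ for all }i\mid\tau,x\}=E\prod_i f_{k_im_i}\{\Lambda_{k_i}^\top\xi(t_i)\}, \tag{2}$$

involving at most three distinct items, with each $t_i\in\{0,\tau\}$. They are continuous in $(\tau,x)$, so the data distribution determines them throughout $J\times\mathcal X$.

### 2.2 Identifiability with unknown response curves

Each OU autocorrelation $C_{rr}$ is a sum of terms $P(\tau)e^{-\gamma\tau}$, where $P$ is a nonzero polynomial and the *rate* $\gamma$ is an eigenvalue of $\Gamma$. Call $(\Gamma,\Omega)$ *nonresonant* if $C_{11},\ldots,C_{RR}$ together contain $R$ distinct rates, none of which is a sum of two or more of them, with repetition allowed. Almost every admissible pair is nonresonant (Remark B.1), and every pair is nonresonant when $R=1$.

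**Theorem 1 (Link-free identifiability).** *Let the true model be an OU model satisfying Assumptions 1–3. Suppose that at least one of the following holds:*

*(a) for each item $k$, $\Lambda_k^\top v(x)\ne0$ for some $x\in\mathcal X$;*

*(b) $(\Gamma,\Omega)$ is nonresonant.*

*Then every OU model with the same anchors and three-item moments has the same $\Gamma,\Omega,\alpha,\Phi,\Lambda$ and the same curves.*

Conditions (a) and (b) concern only the true model. The curves need not be smooth, share a link, or have limits zero and one.

The harder case is a domain without a trend. Let $Z$ be standard normal, and put $G_f(b)=Ef(b+Z)$ and $f[n]=G_f^{(n)}(0)$. Two anchors with curves $f$ and $g$ then have lagged response covariance

$$\sum_{n\ge1}\frac{f[n]\,g[n]}{n!}\,C_{rr}(\tau)^n .$$

Following Wu et al., we continue this function analytically from $J$ to all positive gaps. Its expansion at long gaps separates $C_{rr}$ from the products $f[n]g[n]$. Those products leave a sign undetermined for each $n$. We show that boundedness of the curves removes this infinite ambiguity.

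Three anchors cannot be reduced to two. Take $R=1$, no trend, and $Y_k(t)=1\{\lambda_k\xi(t)+(1-\lambda_k^2)^{1/2}\epsilon_k(t)>0\}$ for $k=1,2$, where the $\epsilon_k$ are independent copies of $\xi$. For any number of visits, the law depends on the two probit curves only through $\lambda_1\lambda_2$.

### 2.3 Identifiability with unknown mean and covariance functions

The function $G_f$ is entire. Call a pair of curves $(f,g)$ *separated* if both of the following hold:

- **(S1)** $f[1]g[n]\ne g[1]f[n]$ for every $n\ge2$.
- **(S2)** Only countably many pairs of distinct complex numbers $b,b'$ satisfy both $G_f(b)=G_f(b')$ and $G_g(b)=G_g(b')$.

Separation is generic in the item locations, whatever the shapes of the curves.

**Proposition 1.** *If $f$ and $g$ are bounded and strictly increasing, then $(f,g(\cdot+\theta))$ is separated for all but countably many real $\theta$.*

**Theorem 2 (Nonparametric identifiability).** *Let the true model be a general model satisfying Assumptions 1–3. Suppose that, for each domain $r$:*

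*(i) $\mu_r$ either vanishes on $J\times\mathcal X$ or takes infinitely many values there;*

*(ii) the anchor curves include two separated pairs, with no item contributing to both pairs.*

*Then every general model with the same anchors and three-item moments has the same $\mu$ on $J\times\mathcal X$, the same $C$ on $[0,\infty)$, and the same anchor curves.*

By Proposition 1, condition (ii) holds generically for four binary anchors. It also holds generically when two of the anchors are graded-response items with at least three categories. Theorem 2 covers resonant OU drifts as well.

### 2.4 Failure on finite designs

Call a system of curves *regular* if every curve has a continuous positive derivative and every category probability is positive. Logistic and probit systems are regular. Write $\vartheta=(\Gamma,\Omega,\alpha,\Phi)$.

**Theorem 3 (Finite designs do not identify the dynamics).** *Consider the OU model in which all items are anchors and responses are conditionally independent across both items and visits. Let the visit times and covariates range over finite sets. For almost every $\vartheta$, the following holds.*

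*Arbitrarily near any regular system, in supremum norm, there is a regular system $f$ with this property: for every $\vartheta'$ in a neighborhood of $\vartheta$, some regular $f'$ makes $(\vartheta',f')$ and $(\vartheta,f)$ observationally equivalent.*

The numbers of items, categories, and visits are arbitrary. At these parameter values, no coordinate of $\vartheta$ is even locally identified. Theorem 1 of Cui and Xu (2026) has a similar form for static models with an unknown latent distribution.

### 2.5 Estimation and asymptotic properties

Let $I$ index the events in (2). Write $W_{iI}$ for the corresponding indicator for subject $i$, and $m_I(\tau,x;\Psi)$ for its probability under the full parameter $\Psi$. Let $\widehat\Psi_N$ minimize

$$\sum_{i=1}^N\sum_I\{W_{iI}-m_I(\tau_i,x_i;\Psi)\}^2 .$$

Here $(\vartheta,\Lambda)$ ranges over a compact admissible set containing the truth, and the curves range over all ordered nondecreasing systems.

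**Theorem 4 (Consistency).** *Under the conditions of Theorem 1, with independent and identically distributed subjects, $(\widehat\vartheta_N,\widehat\Lambda_N)$ converges almost surely to its true value. Almost surely, each estimated curve converges to the true curve at all continuity points of the latter.*

## 3 Application to the CLOUD designs

Every simulation design of Wu et al. has at least three anchors per factor, nonzero slopes, and gaps uniform on $[0.5,1.5]$. Baseline responses are complete. Missingness at the second visit depends only on covariates and those responses, so it can be removed by inverse weighting, as in their Lemma E.3. Theorem 1(a) therefore applies to the first two visits alone.

Their Parkinson's disease analysis has seven domains, each with three to eight five-category items. This meets Assumption 1 and, for generic thresholds, condition (ii) of Theorem 2. Rest tremor showed little net change in that cohort, which illustrates the need to cover domains without a trend.

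Under a design satisfying Assumption 2, the logistic link, linear mean, and OU covariance are restrictions on an identified larger model. They can therefore be checked against the data in principle. Recorded times are always rounded, so Assumption 2 idealizes a finely varying schedule. The design implication of Theorems 1 and 3 is that varying the follow-up gap provides information that no finite amount of repetition on a fixed schedule can supply.

## 4 Discussion

Latent OU dynamics can be identified from a short categorical scale without choosing a link or a random-effect distribution. The same data identify the response curves exactly. For generic item locations, they also identify the mean and covariance functions. Variation in visit timing makes this possible.

Several limitations remain. We prove consistency but no convergence rate. Analytic continuation is ill-posed, and precise estimation may require large samples and widely spread gaps. We have not studied finite-sample performance. We do not know whether nonresonance in Theorem 1(b) or separation in Theorem 2 can be removed. Finally, we retain stationary Gaussian deviations, known anchors, and visit times that do not depend on the latent state.

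# Supplementary Material

## Appendix A: Gaussian smoothing and uniqueness lemmas

### A.1 Basic identities

For bounded measurable $f$, the entire function $G_f$ determines $f$ almost everywhere and satisfies

$$|G_f(b+iy)|\le\|f\|_\infty e^{y^2/2}\qquad(b,y\in\mathbb R). \tag{A.1}$$

Moreover, $f[n]=E\{f(Z)\mathrm{He}_n(Z)\}$, where $\mathrm{He}_n$ is the $n$th Hermite polynomial. If $U,V$ are jointly standard normal with correlation $z$, Mehler's formula gives

$$M_{f,g}(b,z):=E\{f(U)g(b+V)\}=\sum_{n\ge0}\frac{f[n]\,G_g^{(n)}(b)}{n!}z^n. \tag{A.2}$$

The series converges absolutely for $|z|\le1$ and is holomorphic for $|z|<1$.

Call a function *proper* if it is bounded, nondecreasing, and nonconstant. For proper $f,g$, we have $G_f'>0$ on $\mathbb R$. Plackett's (1954) identity gives

$$\partial_zM_{f,g}(b,z)=\iint\varphi_z(u,w-b)\,df(u)\,dg(w)>0\qquad(-1<z<1),$$

where $\varphi_z$ is the density of $(U,V)$. Thus $M_{f,g}(b,\cdot)$ is strictly increasing on $[-1,1]$. In particular, $\operatorname{Cov}\{f(Z),g(Z)\}>0$.

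**Lemma A.1 (Scale).** *Let $f_1,f_2,\tilde f_1,\tilde f_2$ be proper and let $c>0$. Suppose $G_f(b)=G_{\tilde f}(cb)$ for all $b$ when $(f,\tilde f)$ is each of $(f_1,\tilde f_1)$, $(f_2,\tilde f_2)$, and $(f_1f_2,\tilde f_1\tilde f_2)$. Then $c=1$ and $\tilde f_i=f_i$.*

*Proof.* By symmetry, assume $c\le1$. Put $Tg(u)=Eg\{cu+(1-c^2)^{1/2}Z\}$. Then $G_{Tg}(b)=G_g(cb)$, so $f_i=T\tilde f_i$ and $f_1f_2=T(\tilde f_1\tilde f_2)$ almost everywhere. If $c<1$, strict positivity of the covariance gives $T(\tilde f_1\tilde f_2)>T\tilde f_1\,T\tilde f_2$ everywhere. This is a contradiction, so $c=1$. ∎

**Lemma A.2 (Rates).** *Let $\rho=\sum_\gamma P_\gamma(\tau)e^{-\gamma\tau}$ and $\tilde\rho=\sum_\gamma\tilde P_\gamma(\tau)e^{-\gamma\tau}$ be exponential polynomials whose rates have positive real parts. Suppose $\tilde\rho=\chi(\rho)$ for large $\tau$, where $\chi$ is holomorphic near zero and $\chi(0)=0$. Then every rate of $\tilde\rho$ is a sum of one or more rates of $\rho$. If $\gamma$ is not a sum of two or more rates of $\rho$, then $\tilde P_\gamma=\chi'(0)P_\gamma$.*

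*Proof.* Choose $a$ larger than $\operatorname{Re}\gamma$ and the real parts of all rates of $\tilde\rho$. Write $\chi(z)=\sum_j\chi_jz^j$. For sufficiently large $n$, the exponential polynomial $\tilde\rho-\sum_{j=1}^n\chi_j\rho^j$ is $O(e^{-a\tau})$. Its Laplace transform is therefore holomorphic for $\operatorname{Re}s>-a$. That transform has a pole at the negative of each rate, so no rate has real part below $a$. Both claims follow because the rates of $\rho^j$ are sums of $j$ rates of $\rho$. ∎

### A.2 Interpolation of Hermite coefficients

The next proof adapts the argument of Carlson's theorem to its borderline growth rate. It uses two forms of the Phragmén–Lindelöf principle (Titchmarsh, 1939, Chapter 5). A holomorphic function of exponential type obeys the maximum principle in a region contained in a sector of opening less than $\pi$. A bounded holomorphic function obeys it in a half-plane.

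**Lemma A.3.** *For $\varepsilon\in\{0,1\}$, there is a linear map $I_\varepsilon$ from bounded measurable functions to holomorphic functions on $\operatorname{Re}\nu>-1/2$ with the following properties.*

*(i) If $I_0f=0$, the even part of $f$ is constant almost everywhere. If $I_1f=0$, its odd part vanishes almost everywhere.*

*(ii) If $f[n]g[n]=\tilde f[n]\tilde g[n]$ for all $n\ge2$ of parity $\varepsilon$, then $I_\varepsilon f\,I_\varepsilon g=I_\varepsilon\tilde f\,I_\varepsilon\tilde g$.*

*Proof.* For $\operatorname{Re}z<1$, put $s=1-z$ and define

$$E_f(z)=(2\pi s)^{-1/2}\int(u/s)^\varepsilon f(u)e^{-u^2/(2s)}\,du .$$

This is the $\varepsilon$th spatial derivative, at the origin, of the heat flow of $f$ at time $s$. The heat equation gives $E_f^{(m)}(0)=(-1/2)^mf[2m+\varepsilon]$. Since $\operatorname{Re}(1/s)=\operatorname{Re}s/|s|^2$, direct integration gives

$$|E_f(z)|\le2\|f\|_\infty|1-z|^{1/2}\qquad(\operatorname{Re}z\le1/2).$$

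Define

$$I_\varepsilon f(\nu)=\frac1{2\pi}\int_{\mathbb R}E_f\!\left(\frac{1+it}2\right)(1+it)^{-\nu-2}\,dt .$$

This is holomorphic for $\operatorname{Re}\nu>-1/2$. Apply Cauchy's formula to $E_f(z)z^{-m-1}$, closing the line $\operatorname{Re}z=1/2$ by a large semicircle to its left. For integers $m\ge1$, the semicircle contributes nothing in the limit, and

$$I_\varepsilon f(m-1)=\frac{(-1/4)^m}{m!}f[2m+\varepsilon]. \tag{A.3}$$

If $I_\varepsilon f=0$, the corresponding part of $f$ is a polynomial of degree at most one. Boundedness proves (i).

For (ii), write $\nu=a+iy$ with $a>0$, and put $\eta=\pi/2-|\arctan t|$. Then

$$|(1+it)^{-\nu}|\le(\sin\eta)^ae^{|y|(\pi/2-\eta)}.$$

The rest of the integrand is $O(|1+it|^{-3/2})$. Using $\sin\eta\le\min(1,\eta)$ and maximizing over $\eta$, we obtain

$$|I_\varepsilon f(a+iy)|\le A\|f\|_\infty e^{\pi|y|/2}\min\{1,(a/|y|)^a\}, \tag{A.4}$$

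with an absolute constant $A$.

Let $D=I_\varepsilon f\,I_\varepsilon g-I_\varepsilon\tilde f\,I_\varepsilon\tilde g$. By (A.3), $D$ vanishes at the nonnegative integers, so $Q(\nu)=D(\nu)/\sin\pi\nu$ is holomorphic. At distance at least $1/4$ from the integers, $|\sin\pi\nu|$ is at least a constant times $e^{\pi|y|}$. Thus (A.4), together with the maximum principle in the omitted discs, shows that $|Q|\le B$ on $a\ge1/2$ for some $B$.

Fix $L>1$ and put $Q_L(\nu)=L^{\nu-1/2}Q(\nu)$, a function of exponential type. On the rays $|y|=La$, (A.4) gives $Q=O(L^{-2a})$. Hence $Q_L$ is bounded on the boundary of $\{a\ge1/2,\ |y|\le La\}$, and therefore throughout that region. In particular, it is bounded on the real half-line.

We also have $|Q_L|\le B$ on $a=1/2$. Applying Phragmén–Lindelöf in the two quadrants shows that $Q_L$ is bounded in the half-plane $a\ge1/2$. The half-plane principle then gives $|Q_L|\le B$ there. Thus $|Q(a+iy)|\le BL^{1/2-a}$ for every $L>1$. Letting $L\to\infty$ gives $Q=0$. ∎

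**Lemma A.4 (Three curves).** *Let $f_1,f_2,f_3$ be bounded and strictly increasing, and let $\tilde f_1,\tilde f_2,\tilde f_3$ be bounded and nondecreasing. Suppose that, for all odd $n$ and all labelings $\{i,j,k\}=\{1,2,3\}$,*

$$f_i[n]f_j[n]=\tilde f_i[n]\tilde f_j[n],\qquad (f_if_j)[n]f_k[n]=(\tilde f_i\tilde f_j)[n]\tilde f_k[n].$$

*Then $\tilde f_i=f_i$ for each $i$.*

*Proof.* Write $p_i$ and $o_i$ for the even and odd parts of $f_i$. Then $o_i>0$ on $(0,\infty)$, so $F_i=I_1f_i$ is not identically zero.

Lemma A.3 gives $F_iF_j=\tilde F_i\tilde F_j$ for all three pairs. Holomorphic functions on a half-plane form an integral domain. Hence $F_i^2=\tilde F_i^2$, so $\tilde F_i=\pm F_i$ and $\tilde o_i=\pm o_i$. Monotonicity forces the positive sign.

Apply Lemma A.3 to the second identity and cancel $F_k$. The odd parts of $f_if_j$ and $\tilde f_i\tilde f_j$ then agree:

$$p_io_j+p_jo_i=\tilde p_io_j+\tilde p_jo_i .$$

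Consequently, the functions $d_i=(\tilde p_i-p_i)/o_i$ satisfy $d_1+d_2=d_1+d_3=d_2+d_3=0$ almost everywhere. All three vanish. ∎

## Appendix B: Identifiability of the OU model

Tildes denote a competitor with the same three-item moments. Call $J\times\mathcal X$ the *design*.

### B.1 Steps valid in the general model

For $\tau>0$, we have $|C_{rr}(\tau)|<1$. Otherwise stationarity would give $|C_{rr}(n\tau)|=1$ for all $n$, contrary to decay. The same holds for $\tilde C_{rr}$.

**Lemma B.1.** *Under Assumptions 1–3:*

*(i) Every competing anchor curve is proper.*

*(ii) If $\mu_r$ vanishes on the design, so does $\tilde\mu_r$. In that case, let $f,g$ be products of anchor curves from domain $r$, together involving at most three items, each once. Then*

$$M_{f,g}\{0,C_{rr}(\tau)\}=M_{\tilde f,\tilde g}\{0,\tilde C_{rr}(\tau)\}\qquad(\tau>0). \tag{B.1}$$

*For large $\tau$, $\tilde C_{rr}=\chi_r(C_{rr})$, where $\chi_r$ is biholomorphic near zero and fixes zero.*

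*(iii) If $\mu_r$ vanishes on the design and $\tilde C_{rr}=C_{rr}$, the anchor curves of domain $r$ agree.*

*(iv) If the anchor curves of domains $r$ and $s$ agree, then $\tilde\mu_r=\mu_r$ on the design and $\tilde C_{rs}=C_{rs}$ on $[0,\infty)$. Here $r=s$ is allowed.*

*Proof.* (i) Two anchors of one domain have positive baseline covariance, so neither competing curve is constant.

(ii) The marginal probabilities give $G_{\tilde f}(\tilde\mu_r)=G_f(0)=G_{\tilde f}(0)$ for an anchor curve $f$. Strict monotonicity gives $\tilde\mu_r=0$.

Equation (B.1) now holds on $J$. Both sides are analytic on $(0,\infty)$, where $J$ has an accumulation point, so it holds everywhere. For single curves $f,g$, the two power series in (A.2) have the same constant term and positive linear terms. Inverting one near zero defines $\chi_r$.

(iii) The function $C_{rr}$ takes every value in $(0,1)$. The power series in (B.1) therefore agree coefficient by coefficient. Apply Lemma A.4 to each choice of curves from three distinct anchors.

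(iv) Inverting $G_g$ for an anchor curve $g$ of domain $r$ identifies $\mu_r$. Choose a curve $f$ from a different item anchoring domain $s$. The observed moment $M_{f,g}\{\mu_r(\tau,x),C_{rs}(\tau)\}$ is strictly increasing in its second argument, so it identifies $C_{rs}$ on $J$. Analyticity and continuity extend the equality to $[0,\infty)$. ∎

### B.2 Proof of Theorem 1

*Step 1: Domains with a trend.* Suppose $v_r(x)\ne0$ for some $x\in\mathcal X$. Let $f$ be an anchor curve of domain $r$, or a product of two curves from different anchors. Then

$$G_f\{v_r(x)\tau\}=G_{\tilde f}\{\tilde v_r(x)\tau\}$$

for $\tau\in J$, and hence for all complex $\tau$. Monotonicity gives $c=\tilde v_r(x)/v_r(x)>0$. Lemma A.1 identifies all anchor curves in this domain. Lemma B.1(iv) then identifies $C_{rr}$.

*Step 2: Domains without a trend.* If such a domain exists, condition (b) holds. For every $r$, we have $\tilde C_{rr}=\chi_r(C_{rr})$ at large gaps, taking $\chi_r$ to be the identity for the domains of Step 1.

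Let $\mathcal E$ and $\tilde{\mathcal E}$ be the sets of rates in the true and competing autocorrelations. Apply Lemma A.2 to $\chi_r$ and its inverse. Every element of either set is then a sum of elements of the other. An element of $\mathcal E$ cannot be a sum of two or more elements of $\tilde{\mathcal E}$, since this would contradict nonresonance. Thus $\mathcal E\subseteq\tilde{\mathcal E}$. Because $|\mathcal E|=R\ge|\tilde{\mathcal E}|$, the sets are equal.

Lemma A.2 now gives $\tilde C_{rr}=\chi_r'(0)C_{rr}$. Evaluating at zero gives $\tilde C_{rr}=C_{rr}$. Lemma B.1(iii) identifies the remaining anchor curves.

*Step 3: Dynamic parameters.* Lemma B.1(iv) identifies $C$, and identifies $v$ on $\mathcal X$. We recover $\Omega=C(0)$ and $\Gamma=-C'(0+)\Omega^{-1}$. The affine-span condition identifies $\alpha$ and $\Phi$.

*Step 4: Other items.* Fix an item with loading vector $\lambda$, and let $f$ be one of its curves. Put

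$$\rho_s(\tau)=\lambda^\top C(\tau)e_s,\qquad\tilde\rho_s(\tau)=\tilde\lambda^\top C(\tau)e_s .$$

These correlations have modulus below one for $\tau>0$, since OU innovation covariances are positive definite. For an anchor curve $g$ of domain $s$, the moments give

$$M_{g,f}\{\tau\lambda^\top v(x),\rho_s(\tau)\}=M_{g,\tilde f}\{\tau\tilde\lambda^\top v(x),\tilde\rho_s(\tau)\} \tag{B.2}$$

on the design. Since $C(\tau)$ is invertible, some $\rho_s(\tau)$ is nonzero. The corresponding response covariance is nonzero, so $\tilde f$ is proper.

Suppose first that $\lambda^\top v(x)\ne0$ for some $x$. As in Step 1, $G_f(b)=G_{\tilde f}(cb)$, where $c=\tilde\lambda^\top v(x)/\lambda^\top v(x)>0$. By (A.2),

$$M_{g,f}(b,z)=M_{g,\tilde f}(cb,cz)\qquad(|z|\le1,\ |cz|\le1).$$

Use this identity to rewrite the left side of (B.2) if $c\le1$, and the right side if $c>1$. Strict monotonicity gives $\tilde\rho_s=c\rho_s$ on $J$ for every $s$. Hence $\tilde\lambda=c\lambda$. The normalization in (1) forces $c=1$, and then $\tilde f=f$.

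Suppose instead that $\lambda^\top v$ vanishes on $\mathcal X$. Then condition (b) holds, and the marginal probabilities imply $\tilde\lambda^\top v=0$ on $\mathcal X$. Equation (B.2) extends to all $\tau>0$. Local inversion expresses $\tilde\rho_s$, for large $\tau$, as a holomorphic function of $\rho_s$. This function fixes zero and has derivative $c=f[1]/\tilde f[1]>0$ there, independently of $s$.

All rates of $\rho_s$ and $\tilde\rho_s$ belong to the nonresonant set $\mathcal E$. Lemma A.2 gives $\tilde\rho_s=c\rho_s$, so again $\tilde\lambda=\lambda$.

Choose $s$ with $\rho_s\not\equiv0$, and take curves $g_1,g_2$ from two anchors of that domain. Equation (B.2) also holds for $g=g_1g_2$. Since $\rho_s$ is nonconstant,

$$g[n]\,(f-\tilde f)[n]=0\qquad(n\ge0,\quad g\in\{g_1,g_2,g_1g_2\}).$$

The odd part of $g_1$ is nonzero. At least one of these three functions has nonconstant even part. Indeed, if $g_1$ and $g_2$ have constant even parts, that of $g_1g_2$ is a constant plus the product of their odd parts, which is strictly increasing on $(0,\infty)$.

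Lemma A.3 therefore gives $I_0(f-\tilde f)=I_1(f-\tilde f)=0$. Thus $f-\tilde f$ is constant, and equality of the baseline means makes it zero. ∎

**Remark B.1 (Nonresonance is generic).** Let $\gamma_1,\ldots,\gamma_R$ be the eigenvalues of $\Gamma$. Nonresonance holds if all the following polynomials in $(\Gamma,\Omega)$ are nonzero:

- The discriminant of the characteristic polynomial of $\Gamma$.
- The Hankel determinant $\det\{\operatorname{tr}(\Gamma^{i+j}\Omega)\}_{i,j=0}^{R-1}$. For distinct eigenvalues, it is nonzero exactly when all occur in $\operatorname{tr}C$.
- The products $\prod_\pi\{\gamma_{\pi(1)}-\sum_i n_i\gamma_{\pi(i)}\}$ over permutations $\pi$, for nonnegative integers $n_i$ with $\sum_i n_i\ge2$.

All are nonzero when $\Omega=I$ and $\Gamma$ is diagonal with distinct entries in $(1,2)$. Their countably many zero sets are therefore Lebesgue null.

## Appendix C: Identifiability of the general model

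### C.1 Proof of Proposition 1

For $n\ge2$, consider the entire function $\theta\mapsto f[1]G_g^{(n)}(\theta)-f[n]G_g'(\theta)$. The function $G_g'$ is positive and integrable, so its Fourier transform is nonzero near the origin. If the displayed function vanished identically, the polynomial $f[1](i\omega)^{n-1}-f[n]$ would vanish on an interval. This is impossible because $f[1]>0$. Thus (S1) fails for only countably many $\theta$.

The analytic curve $\{(b,b'):G_f(b)=G_f(b')\}\subset\mathbb C^2$ has countably many irreducible components. If (S2) fails at $\theta$, one component other than the diagonal contains uncountably many solutions of

$$G_g(b+\theta)=G_g(b'+\theta).$$

The equation then holds throughout that component.

If this happens for uncountably many $\theta$, a single component serves for uncountably many of them. Fix a point $(b,b')$ on it with $b\ne b'$. The identity theorem in $\theta$ shows that $G_g$ has period $b'-b$. A real period contradicts strict monotonicity. A nonreal period makes $G_g$ bounded by (A.1), and hence constant. Both are impossible. ∎

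### C.2 Reparameterizations of smoothed curves

We use three classical results.

- An irreducible analytic curve in $\mathbb C^2$ has a normalization. This is a proper holomorphic parameterization by a connected Riemann surface, injective outside a countable set (Chirka, 1989).
- By Radó's theorem, a continuous function that is holomorphic wherever it is nonzero is holomorphic (Rudin, 1987, Chapter 12).
- If $F$ and $\chi$ are entire, $F$ has positive order, and $F\circ\chi$ has finite order, then $\chi$ is a polynomial (Pólya, 1926).

**Lemma C.1.** *Let $f_1,f_2,\tilde f_1,\tilde f_2$ be proper, with $(f_1,f_2)$ satisfying (S2). Suppose $G_{f_i}=G_{\tilde f_i}\circ\psi$ on an open interval for $i=1,2$, where $\psi$ is real analytic and $\psi'>0$. Then $\psi$ is affine.*

*Proof.* Write $G=(G_{f_1},G_{f_2})$, and define $\tilde G$ similarly. The analytic set $\{(b,w):G(b)=\tilde G(w)\}$ has dimension one. Let $(\beta,\omega):X\to\mathbb C^2$ normalize its irreducible component containing the graph of $\psi$. Both coordinate functions are nonconstant.

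We claim that $\omega$ is injective. Otherwise, the open mapping theorem gives uncountably many points $P$ having a partner $P'\ne P$ with $\omega(P)=\omega(P')$. For each such pair, $G\{\beta(P)\}=G\{\beta(P')\}$. If $\beta(P)=\beta(P')$, then $P$ lies in the countable exceptional set of the normalization. If not, (S2) places $\beta(P)$ in a countable set. The fibers of $\beta$ are countable, so this is a contradiction.

Thus $\omega$ maps $X$ biholomorphically onto a domain $D\subseteq\mathbb C$. The function $\chi=\beta\circ\omega^{-1}$ satisfies $G\circ\chi=\tilde G$ and extends $\psi^{-1}$. By properness, $\chi(w)\to\infty$ as $w$ approaches any finite boundary point of $D$.

Suppose $w_0$ is such a point. In a small disc around it, extend $1/\chi$ by zero outside $D$. Radó's theorem makes this extension holomorphic, so $w_0$ is an isolated boundary point and a pole of $\chi$. Then $G_{f_1}\circ\chi$ is unbounded near $w_0$, whereas $G_{\tilde f_1}$ is bounded there. Hence $D=\mathbb C$.

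By (A.1), $G_{f_1}$ and $G_{\tilde f_1}$ have order at most two. Their orders are at least one, because Phragmén–Lindelöf and Liouville's theorem force an entire function of smaller order that is bounded on $\mathbb R$ to be constant. Pólya's theorem makes $\chi$ a polynomial. Composition with a polynomial multiplies the order by its degree, so $\deg\chi\le2$.

The coefficients of $\chi$ are real because it extends $\psi^{-1}$. Degree two is impossible, since $G_{\tilde f_1}=G_{f_1}\circ\chi$ is injective on $\mathbb R$. Thus $\chi$ and $\psi$ are affine. ∎

### C.3 Proof of Theorem 2

By Lemma B.1(iv), it suffices to identify the anchor curves of each domain $r$. Let $(f_1,f_2)$ and $(f_3,f_4)$ be its separated pairs.

*Case 1: $\mu_r$ takes infinitely many values.* Choose a convergent sequence of design points at which the values $b_j$ of $\mu_r$ are distinct, and let $b_j\to b_*$. The function $\psi=G_{\tilde f_1}^{-1}\circ G_{f_1}$ is real analytic near $b_*$ and has positive derivative. At the chosen points, $\tilde\mu_r=\psi(b_j)$.

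The follow-up moments and the identity theorem give $G_f=G_{\tilde f}\circ\psi$ near $b_*$. This holds for every anchor curve of the domain and every product of two curves from distinct anchors. By Lemma C.1, $\psi(b)=cb+d$ with $c>0$, and the identities extend to all $b$. At baseline, $G_{f_1}(0)=G_{\tilde f_1}(0)$, so $d=0$. Lemma A.1 identifies all the curves.

*Case 2: $\mu_r$ vanishes on the design.* Put

$$a_n=(f_1[n],f_2[n])^\top,\qquad b_n=(f_3[n],f_4[n])^\top,\qquad H(z)=\sum_{n\ge1}\frac{a_nb_n^\top}{n!}z^n,$$

and define $\tilde H$ similarly. The two pairs use disjoint items. Thus (B.1) gives $H\{C_{rr}(\tau)\}=\tilde H\{\tilde C_{rr}(\tau)\}$.

Let $\chi=\chi_r^{-1}$. The analytic function $\tilde C_{rr}$ takes nonzero values tending to zero at large gaps, so $\tilde H=H\circ\chi$ near zero.

Suppose $\chi$ is nonlinear. Write $\chi(z)=cz+dz^j+O(z^{j+1})$, where $c,d\ne0$ and $j\ge2$. Comparing coefficients of $z^j$ gives

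$$\tilde a_j\tilde b_j^\top=c^ja_jb_j^\top+j!\,d\,a_1b_1^\top .$$

The left side has rank at most one. The right side has determinant

$$j!\,d\,c^j\det(a_1,a_j)\det(b_1,b_j),$$

which is nonzero by (S1). This contradiction shows that $\chi$ is linear.

Therefore $C_{rr}=c\tilde C_{rr}$ at large gaps, and at all gaps by analyticity. Continuity at zero gives $c=1$. Lemma B.1(iii) identifies the curves. ∎

## Appendix D: Nonidentifiability on finite designs

*Proof of Theorem 3.* It suffices to match the joint law of all items at all allowed times, for every allowed $x$. This law is determined by finitely many moments

$$E\prod_{a\in D}f_{\ell(a)}(U_a).$$

Here $D$ is a nonempty set of item–time–threshold triples, with no item–time pair repeated. The label $\ell(a)$ specifies the item and threshold, and $U_a$ is the relevant latent coordinate. Call two such expressions *isomorphic* if a label-preserving bijection matches the means and covariances of their Gaussian vectors.

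*Step 1: Removing coincidences.* The admissible set of $\vartheta$ is open in its free coordinates and connected, by the Lyapunov parameterization of Wu et al. (Theorem 1). Means and covariances are analytic on it. Each possible isomorphism therefore holds either for all $\vartheta$ or only on a null set. Discard duplicates of the first kind, and exclude the null sets of the second kind.

Also exclude values at which any covariance between two relevant latent coordinates vanishes. These form null sets, because all such covariances are positive when $\Gamma=I$ and $\Omega$ has positive entries.

Fix a remaining $\vartheta$. We are left with pairwise nonisomorphic moments $m_1,\ldots,m_d$, each having only nonzero covariances. They determine the law at every parameter value.

*Step 2: Algebraic independence.* Let $f^0$ be a regular system, and let $\mathcal U$ be the space of systems of compactly supported $C^1$ functions. We show that no nonzero polynomial in $m_1,\ldots,m_d$ vanishes on $f^0+\mathcal U$.

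By Hölder's inequality, the moments are continuous in the $L^p$ norm of the standard Gaussian measure for sufficiently large finite $p$. By density, such a relation would also hold when each $f_\ell$ is a finite sum of exponentials.

A monomial $\prod_jm_j^{n_j}$ is itself a labeled Gaussian moment, formed from $n_j$ independent copies of the vector defining $m_j$. These copies are exactly the connected components of its graph of nonzero covariances. Distinct monomials are therefore nonisomorphic.

Choose a monomial that occurs in the relation, and let $N_\ell$ be its number of occurrences of label $\ell$. Substitute

$$f_\ell(u)=\sum_{i=1}^{N_\ell}s_{\ell i}e^{\omega_{\ell i}u}$$

and extract the coefficient of $\prod_{\ell,i}s_{\ell i}$. Monomials with different label counts contribute zero. Each remaining monomial contributes

$$\sum_\sigma\exp\left(\omega^\top\mu_\sigma+\tfrac12\omega^\top\Sigma_\sigma\omega\right).$$

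The sum is over label-preserving orderings of its Gaussian vector, with corresponding mean $\mu_\sigma$ and covariance $\Sigma_\sigma$.

Nonisomorphic monomials produce disjoint sets of exponents. Exponentials of distinct polynomials with zero constant term are linearly independent. The chosen monomial cannot cancel, which is a contradiction.

*Step 3: Compensation.* For each finite-dimensional $V\subset\mathcal U$, the Zariski closure of $m(f^0+V)$ is irreducible. Choose $V$ to maximize its dimension. Enlarging $V$ cannot enlarge this closure, so it contains $m(f^0+\mathcal U)$. By Step 2, it is the whole $d$-dimensional space.

The polynomial map $u\mapsto m(f^0+u)$ on $V$ therefore has Jacobian rank $d$ on a dense open set. Choose a point $u$ in that set arbitrarily near zero, and put $f=f^0+u$. Elements of $V$ have a common compact support, so all sufficiently small perturbations from $V$ preserve regularity.

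The moments and their derivatives in $u$ are continuous in $\vartheta$. For every $\vartheta'$ near $\vartheta$, the implicit function theorem gives a nearby $u'\in V$ with

$$m(\vartheta',f^0+u')=m(\vartheta,f).$$

The two response laws coincide. ∎

## Appendix E: Consistency

*Proof of Theorem 4.* Give the nondecreasing curves the topology of convergence at continuity points of the limit. By Helly's theorem, the parameter space is compact and metrizable.

If $f_n\to f$ in this topology and $u_n\to u$, where $f$ is continuous at $u$, then $f_n(u_n)\to f(u)$. Every Gaussian argument in (2) has a density. The extended continuous mapping theorem and bounded convergence therefore show that $m_I(\tau,x;\Psi)$ is jointly continuous.

Thus a minimizer exists, and the criterion divided by $N$ converges almost surely, uniformly in $\Psi$, to its expectation. Up to a constant, that expectation is

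$$\sum_I E\{m_I(\tau,x;\Psi)-m_I(\tau,x;\Psi_0)\}^2,$$

where $\Psi_0$ is the true parameter. By continuity, this vanishes only when the moments agree throughout the design. Theorem 1 makes $\Psi_0$ its unique minimizer. Uniform convergence and compactness then give $\widehat\Psi_N\to\Psi_0$ almost surely. ∎
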